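\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amssymb,amsmath,amsthm}
\newcommand{\re}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\de}{\mathrm d}
\newcommand{\ep}{\varepsilon}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\title[Bridge-type estimation when the volatility crosses zero]{Four rates of convergence for Bridge-type estimation when the volatility crosses zero}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how accurately a multivariate diffusion with affine drift and affine volatilities can be estimated from $n$ observations at step $\Delta$, given that the process may cross the hyperplanes where the volatilities vanish. We prove that the Euler quasi-likelihood then breaks down, and that the optimal rates are four rather than two: $\sqrt{n\Delta}$, $\sqrt{n\Delta^{1/2}}$, $\sqrt n$ and $\sqrt{n\Delta^{-1/2}}$. The additional information is carried by the hyperplanes. We compute it and construct an efficient estimator, as well as a rate-optimal estimator with an explicit contrast.

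The directions of the fast rates depend on the unknown parameter. Nevertheless, the associated Bridge-type estimators have the oracle properties, and variable selection can improve the rate of the nonzero drift coefficients. The assumptions are verified for generic stationary models in dimension at least three, and for the simulation model of De Gregorio and Iafrate.
\end{abstract}

\maketitle

\section{Introduction}

Penalized methods select a sparse model and estimate it in a single step. For stochastic processes they are often implemented through the least squares approximation of \cite{wl}: one starts from an unpenalized estimator and adds adaptive penalties \cite{zou} to a quadratic form centred at it. The procedure then inherits its accuracy from the initial estimator.

For an ergodic diffusion with invertible diffusion matrix, observed $n$ times at step $\Delta$, the optimal rates are $\sqrt{n\Delta}$ for the drift and $\sqrt n$ for the diffusion parameters (see \cite{kess}, \cite{gob}). Penalized estimators in this setting are studied in \cite{dgi}, \cite{ms} and \cite{sy}. De Gregorio and Iafrate \cite{di} (see also \cite{di2}) treat the two groups jointly, with one $\ell^q$ penalty for each. Their main simulation study and their analysis of stock prices use the model
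\begin{equation}\label{sde}
\de X^i_t=\alpha_i'\bar X_t\,\de t+\beta_i'\bar X_t\,\de W^i_t,\qquad i=1,\dots,d,
\end{equation}
where $\bar x:=(1,x')'$, the vectors $\alpha_i=(\alpha_{ij})_{j=0}^d$ and $\beta_i=(\beta_{ij})_{j=0}^d$ are unknown, and $W$ is a standard Brownian motion.

Model \eqref{sde} lies outside this theory. The $i$-th volatility vanishes on a hyperplane, and the noise of the other coordinates can drive the process across it. The classical information matrix, which involves $(\beta_i'\bar x)^{-2}$, is then infinite. This happens at the very parameter simulated in \cite{di}. What are the true rates in \eqref{sde}, and what is left of the oracle properties?

In this paper we answer both questions. The orders of magnitude can be guessed as follows. About $n\sqrt\Delta$ observations fall within distance $\sqrt\Delta$ of the hyperplane. There the noise in an increment of $X^i$ has size $\Delta$, like the drift. Each such observation carries information of order $1$ on the drift and of order $1/\Delta$ on the position of the hyperplane. These few observations therefore outweigh all the others, except in the direction of $\beta_i$ itself. Their increments are not asymptotically Gaussian, and they create poles in the Euler contrast.

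The closest results on degenerate diffusions concern a diffusion matrix of constant rank (\cite{fo}, \cite{gy}), or a volatility vanishing on an inaccessible boundary, where the drift rate remains $\sqrt{n\Delta}$ (\cite{ning}). We know of no earlier result for a zero set that is unknown and is crossed. Statistics supported by a layer of width $\sqrt\Delta$ are familiar from the approximation of local time \cite{jac} and from skew Brownian motion \cite{lmt}. Rates that are not aligned with the coordinates occur in \cite{ar} and \cite{bf}, whereas the oracle theorems of \cite{di} and \cite{sy} use diagonal norming. In \cite{yy} sparsity restores identifiability, and our gain in rate is a quantitative relative of that effect. We borrow the Malliavin representation of the score from \cite{gob}, and its use without lower bounds on the transition density from \cite{fo}.

Section \ref{s2} sets out the assumptions and the initial estimators. Section \ref{s3} establishes the failure of the Euler contrast and the optimal rates. The oracle properties are the subject of Section \ref{s4}, and Section \ref{s5} verifies the assumptions. Proofs are deferred to Section \ref{s6}.

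\section{The model and the initial estimators}\label{s2}

Let $\theta=(\alpha_1,\dots,\alpha_d,\beta_1,\dots,\beta_d)$ range over a product $\Theta$ of $2d$ compact subsets of $\re^{d+1}$, with true value $\theta^*\in\mathrm{Int}(\Theta)$. The sign of $\beta_i$ is not identifiable, so we suppose that the factor corresponding to $\beta_i$ contains neither $0$ nor $-\beta_i^*$. We observe $X_{t_k}$, $0\le k\le n$, where $t_k=k\Delta$ and $\Delta=\Delta_n$. Set
\begin{gather*}
b_i(x):=(\alpha_i^*)'\bar x,\qquad s_i(x):=(\beta_i^*)'\bar x,\qquad v_i(x):=\Big(\sum_{1\le j\le d,\ j\ne i}(\beta^*_{ij})^2s_j(x)^2\Big)^{1/2},\\
H_i:=\{s_i=0\},\qquad O_i:=\re^d\setminus\bigcup_{j\ne i}H_j .
\end{gather*}
On $H_i$, the function $v_i$ is the volatility of $s_i(X)$. We assume the following throughout Sections \ref{s3} and \ref{s4}.

\begin{itemize}
\item[A1.] Under $\theta^*$, $X$ is stationary and strongly mixing, and its marginal law $\mu$ has a density $p$. We take $X_0\sim\mu$ under every $\theta$.
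\item[A2.] There are $\gamma>1$, $C<\infty$ and a set $\cC\subset\{1,\dots,d\}$ of \emph{crossing} coordinates with the following properties.
\begin{itemize}
\item[(i)] If $i\notin\cC$, then $\mu(|s_i|\le t|\bar x|)\le Ct^{1+\gamma}$ for all $t>0$.
\item[(ii)] If $i\in\cC$, then $v_i>0$ on $O_i$, $p\not\equiv0$ on $H_i\cap O_i$, and
\[
\mu(|s_i|\le\delta|\bar x|,\ v_i\le t|\bar x|)\le C\delta t^\gamma\qquad\text{for all }\delta,t>0 .
\]
Moreover, the measures $\delta^{-1}1\{|s_i|\le\delta|\bar x|\}\mu(\de x)$, $0<\delta\le1$, are tight on $O_i$.
\end{itemize}
\item[A3.] $n\Delta^{1+\gamma/2}\to0$, and $n\Delta\ge n^{c}$ for some $c>0$ and all large $n$.
\end{itemize}
In (ii), $p$ is the version that is smooth on $O_i$, which exists by H\"ormander's theorem. No moment of $\mu$ is required.

Let $P_i$ be the orthogonal projection on $\re\beta_i^*$. For $i\notin\cC$ we put
\[
D_{n,i}:={\bf I},\qquad M_i:=\int\frac{\bar x\bar x'}{s_i(x)^2}\,\mu(\de x),\qquad N_i:=0 .
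\]
For $i\in\cC$, let $\nu_i$ be the surface measure on $H_i\cap O_i$ multiplied by $p/|\nabla s_i|$, and put
\[
D_{n,i}:=P_i+\Delta^{1/4}({\bf I}-P_i),\qquad M_i:=\frac{P_i}{|\beta_i^*|^2},\qquad N_i:=\int\frac{\bar x\bar x'}{v_i(x)}\,\nu_i(\de x).
\]
We will see that $N_i$ is finite. Its kernel is $\re\beta_i^*$, because $p>0$ on an open piece of $H_i$. Define
\begin{align*}
A_n&:=\diag\big((D_{n,i}/\sqrt{n\Delta})_{i\le d},\ (D_{n,i}/\sqrt n)_{i\le d}\big),\\
\Gamma(k_1,k_2)&:=\diag\big((M_i+k_1N_i)_{i\le d},\ (2M_i+k_2N_i)_{i\le d}\big).
\end{align*}
The second matrix is positive definite for $k_1,k_2>0$.

Two universal constants will appear. Let $W,\widetilde W$ be independent scalar Brownian motions, and consider one step of the Grushin diffusion,
\begin{equation}\label{gru}
\Big(\widetilde W_1,\ a+\int_0^1(y+\widetilde W_r)\,\de W_r\Big),
\end{equation}
as an experiment with parameter $(a,y)$. By translation and reflection of the second coordinate, its Fisher information has the form $\diag(\iota_1(y),\iota_2(y))$. We set $\kappa_l:=\int_\re\iota_l(y)\,\de y$, $l=1,2$.

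We compare three contrasts. The first is the exact log-likelihood $\ell_n^L(\theta)$ given $X_0$. The second is
\begin{equation}\label{gauss}
\ell_n^G(\theta):=-\frac12\sum_{k=0}^{n-1}\sum_{i=1}^d\Big\{\log\tau_i(X_{t_k},\theta)+\frac{(X^i_{t_{k+1}}-m_i(X_{t_k},\theta))^2}{\tau_i(X_{t_k},\theta)}\Big\},
\end{equation}
where $m_i(x,\theta)$ and $\tau_i(x,\theta)$ are the exact mean and variance of $X^i_\Delta$ given $X_0=x$ (compare \cite{kess}). They are given by matrix exponentials, since the generator preserves polynomials of degree at most two. The third is the usual Euler contrast $\ell_n^E$, obtained by replacing $m_i$ and $\tau_i$ with $x^i+\Delta\alpha_i'\bar x$ and $\Delta(\beta_i'\bar x)^2$. It is set to $-\infty$ when a denominator vanishes.

\begin{definition}
Let $\Theta_n\subset\Theta$ be a deterministic product of $2d$ finite sets, with at most $n^C$ elements, lying within distance $C/n$ of every point of $\Theta$. We denote by $\tilde\theta_n^L,\tilde\theta_n^G,\tilde\theta_n^E$ any maximizers over $\Theta_n$ of $\ell_n^L,\ell_n^G,\ell_n^E$.
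\end{definition}

\section{Optimal rates}\label{s3}

Unless otherwise stated, probabilities refer to $\theta^*$. The first result shows that the usual initial estimator is not available: it does not exist on $\Theta$, and it is inconsistent on $\Theta_n$.

\begin{theorem}[Failure of the Euler contrast]\label{th:euler}
Let $i\in\cC$.
\begin{itemize}
\item[(i)] For every neighbourhood $\mathcal N$ of $\theta^*$, $P(\sup_{\mathcal N}\ell_n^E=+\infty)\to1$.
\item[(ii)] Suppose that every $\Theta_n$ allows for $\beta_i$ a fixed value $\beta^\circ$ with $\int|\bar x|^2((\beta^\circ)'\bar x)^{-2}\mu(\de x)<\infty$. Then $P(|\tilde\beta^E_{n,i}-\beta_i^*|>r)\to1$ for some $r>0$.
\end{itemize}
\end{theorem}

If $\mu$ has a second moment, any nonzero constant volatility can serve as $\beta^\circ$.

\begin{theorem}[Local asymptotic normality]\label{th:lan}
We have $\pi\sqrt2\le\kappa_1<\infty$ and $\frac47\pi\sqrt2\le\kappa_2<\infty$. Let $\Gamma^L:=\Gamma(\kappa_1,\kappa_2)$. Uniformly for $u$ in bounded sets,
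\[
\ell_n^L(\theta^*+A_nu)-\ell_n^L(\theta^*)=u'S_n-\tfrac12u'\Gamma^Lu+o_p(1),\qquad S_n\stackrel{d}{\longrightarrow}N(0,\Gamma^L).
\]
\end{theorem}

By the H\'ajek--Le Cam theorem \cite[Chapter II]{ih}, all estimators $T_n$ and all bounded, continuous, symmetric, bowl-shaped losses $\mathfrak L$ therefore satisfy
\[
\lim_{r\to\infty}\liminf_{n\to\infty}\sup_{|u|\le r}\E_{\theta^*+A_nu}\,\mathfrak L\big(A_n^{-1}(T_n-\theta^*)-u\big)\ge\int\mathfrak L\,\de N(0,(\Gamma^L)^{-1}).
\]
The next theorem shows that this bound is attained, with no knowledge of $\cC$ or of the hyperplanes.

\begin{theorem}[Asymptotic normality and efficiency]\label{th:an}
We have
\[
A_n^{-1}(\tilde\theta_n^L-\theta^*)=(\Gamma^L)^{-1}S_n+o_p(1),\qquad
A_n^{-1}(\tilde\theta_n^G-\theta^*)\stackrel{d}{\longrightarrow}N(0,(\Gamma^G)^{-1}),
\]
where $\Gamma^G:=\Gamma(\pi\sqrt2,\frac47\pi\sqrt2)$.
\end{theorem}

For $i\in\cC$ and $0\ne z\in\re^{d+1}$, the optimal rates are thus
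\[
\begin{array}{c|cc}
 & z'\beta_i^*\ne0 & z'\beta_i^*=0\\ \hline
z'\alpha_i & (n\Delta)^{1/2} & (n\Delta^{1/2})^{1/2}\\
z'\beta_i & n^{1/2} & (n\Delta^{-1/2})^{1/2}
\end{array}
\]
The right column includes the values of the drift on $H_i$ and the position of $H_i$.

\section{Oracle properties}\label{s4}

Let $(\ell_n,\tilde\theta_n,\Gamma)$ be either $(\ell_n^L,\tilde\theta_n^L,\Gamma^L)$ or $(\ell_n^G,\tilde\theta_n^G,\Gamma^G)$, and let $\hat G_n:=-\ddot\ell_n(\tilde\theta_n)$. Following \cite{di}, we call Bridge-type estimator any minimizer $\hat\theta_n$ over $\Theta$ of
\[
(\theta-\tilde\theta_n)'\hat G_n(\theta-\tilde\theta_n)+\lambda_{n,1}\sum_{i,j}\frac{|\alpha_{ij}|^{q_1}}{|\tilde\alpha_{n,ij}|^{\delta_1}}+\lambda_{n,2}\sum_{i,j}\frac{|\beta_{ij}|^{q_2}}{|\tilde\beta_{n,ij}|^{\delta_2}},
\]
where $q_l\in(0,1]$ and $\delta_l\ge0$. An infinite weight forces the coefficient to be zero. Each penalty now has to accommodate two rates.
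\begin{itemize}
\item[B1.] $\lambda_{n,1}(n\Delta)^{-1/2}\to0$ and $\lambda_{n,2}\,n^{-1/2}\to0$.
\item[B2.] $\lambda_{n,1}(n\Delta)^{\delta_1/2}(n\Delta^{1/2})^{-q_1/2}\to\infty$ and $\lambda_{n,2}\,n^{\delta_2/2}(n\Delta^{-1/2})^{-q_2/2}\to\infty$.
\end{itemize}
By A3, these conditions are compatible if the $q_l$ are small enough or the $\delta_l$ are large enough.

Let $\mathcal M$ be the subspace of vectors whose support is contained in that of $\theta^*$. The subscripts $\star$ and $\bullet$ select the coordinates whose true values are nonzero and zero, respectively.

\begin{theorem}[Oracle properties]\label{th:or}
Assume B1 and B2.
\begin{itemize}
\item[(i)] With probability tending to one, $\hat\theta_n$ and $\theta^*$ have the same support.
\item[(ii)] The subspaces $A_n^{-1}\mathcal M$ converge to a subspace $\mathcal M_\infty$, and $A_n^{-1}(\hat\theta_n-\theta^*)$ converges in distribution to the Gaussian law on $\mathcal M_\infty$ with density proportional to $\exp(-u'\Gamma u/2)$.
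\item[(iii)] Let $i\in\cC$, and suppose that $\alpha^*_{ij}=0\ne\beta^*_{ij}$ for some $j\in\{0,\dots,d\}$. Then
\[
(n\Delta^{1/2})^{1/2}(\hat\alpha_{n,i}-\alpha_i^*)_\star\stackrel{d}{\longrightarrow}N\big(0,(k\,N_{i,\star\star})^{-1}\big),
\]
with $k=\kappa_1$ for $\ell_n^L$ and $k=\pi\sqrt2$ for $\ell_n^G$.
\end{itemize}
\end{theorem}

\begin{remark}
For $\ell_n^L$, the law in (ii) is the efficiency bound of the true submodel, by Theorem \ref{th:lan}. Part (iii) has no analogue in the regular theory, where selection only reduces the limiting variance of the nonzero coefficients. Here a single zero can accelerate a whole row of the drift. Like every oracle property, this is a statement at a fixed $\theta^*$.
\end{remark}

\section{Application to two classes of equations}\label{s5}

Let $B:=(\beta^*_{ij})_{1\le i,j\le d}$.

\begin{theorem}\label{th:ex}
Assumptions A1 and A2 hold in the following cases.
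\begin{itemize}
\item[(a)] An invariant probability exists; $B$ is invertible and irreducible; each row of $B$ has at least $\gamma$ nonzero off-diagonal entries, for an integer $\gamma\ge2$; and $b(x^\dagger)\ne0$ at the common zero $x^\dagger$ of $s_1,\dots,s_d$. Here $\cC=\{1,\dots,d\}$.
\item[(b)] $d=3$ and $\theta^*$ is the parameter of \cite[Section 5.1]{di}:
\begin{gather*}
\alpha_1^*=(-1.5,-1.5,0.75,0.75)',\quad\alpha_2^*=(-1.5,0,-1.5,0.75)',\quad\alpha_3^*=(1.5,0,0,0)',\\
\beta_1^*=(1.5,0,0.4,0.4)',\qquad\beta_2^*=\beta_3^*=(1.5,0,0,0.4)'.
\end{gather*}
Here $\cC=\{1\}$ and $\gamma=5$.
\end{itemize}
\end{theorem}

For $d\ge3$, case (a) covers Lebesgue almost every parameter admitting an invariant probability. It also contains sparse models such as
\[
\de X^i_t=-X^i_t\,\de t+\big(1+0.1(X^i_t+X^1_t+X^2_t+X^3_t)\big)\de W^i_t,\qquad i=1,2,3,
\]
for which $|x|^2$ is a Lyapunov function. In this example the efficient unpenalized estimator of $\alpha_{ii}$ has rate $(n\Delta)^{1/2}$, while the Bridge-type estimator has rate $(n\Delta^{1/2})^{1/2}$.

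In case (b), the step $\Delta=n^{-1/3}$ used in \cite{di} satisfies A3, and the four rates are
\[
n^{1/3},\qquad n^{5/12},\qquad n^{1/2},\qquad n^{7/12}.
\]
One may take $\beta^\circ=\beta_3^*$ in Theorem \ref{th:euler}.

\begin{remark}
These results do not contradict the theorems of \cite{di}, which assume an invertible diffusion matrix. They are asymptotic, and say nothing about samples too short to contain many crossings. We do not treat a fixed time horizon, nor the borderline value $\gamma=1$, which arises for $d=2$ when both volatilities cross zero.
\end{remark}

\section{Proofs}\label{s6}

We write $\ep:=\sqrt\Delta$ and $T:=n\Delta$. The constants $c,C>0$ may change from line to line, and ``w.h.p.'' means with probability tending to one.

\subsection{Rescaling one step}
All the transitions will be embedded in the finite-dimensional family
\begin{equation}\label{Z}
\de Z^i_r=\Big(a_i+a_{i0}r+\sum_{j=1}^da_{ij}Z^j_r\Big)\de r+\Big(c_i+c_{i0}r+\sum_{j=1}^dc_{ij}Z^j_r\Big)\de W^i_r,\qquad Z_0=0 .
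\end{equation}
Let $\zeta$ collect the coefficients. Let $\mathcal Z$ be the open set where $c_i^2+\sum_{j\ge1,\,j\ne i}c_{ij}^2c_j^2>0$ for all $i$.

\begin{lemma}\label{l:mal}
For $\zeta\in\mathcal Z$, $Z_1$ has a density $f_\zeta(z)$, smooth on $\mathcal Z\times\re^d$. For every multi-index $l$ and every $m\ge1$, locally uniformly in $\zeta$,
\[
|\partial^l_\zeta f_\zeta(z)|\le C(1+|z|)^{-m},\qquad \partial_\zeta^lf_\zeta=h_{l,\zeta}f_\zeta\ \text{ a.e.},\qquad \E|h_{l,\zeta}(Z_1)|^m\le C .
\]
The Fisher information of $(f_\zeta)$ is continuous. The first bound with $l=0$ also holds for the density of $X_1$, uniformly over any compact family of equations \eqref{sde} and starting points at which the parabolic H\"ormander condition holds.
\end{lemma}

\begin{proof}
This is the probabilistic proof of H\"ormander's theorem \cite[Section 2.3]{nu}; we check its uniformity. Let $V_1,\dots,V_d$ be the diffusion fields and $V_0$ the Stratonovich drift. At $(r,z)=(0,0)$ we have $V_i=c_ie_i$, and $[V_j,V_i]=c_jc_{ij}e_i$ if $c_i=0$. So these fields span $\re^d$.

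Let $\Phi_r$ be the Jacobian of the flow, $\xi$ a unit vector, and $Y^V_r:=\xi'\Phi_r^{-1}V(r,Z_r)$ for an iterated bracket $V$. By It\^o's formula, $Y^V$ has diffusion coefficients $Y^{[V_j,V]}$ and drift $Y^{\check V}$, where
\[
\check V=\partial_rV+[V_0,V]+\tfrac12\sum_j[V_j,[V_j,V]].
\]
All these processes have moments bounded uniformly in $\xi$ and over a compact family of equations. Norris' lemma \cite[Lemma 2.3.2]{nu} states that, outside an event of probability $O(\delta^m)$ for every $m$, the inequality $\int_0^1(Y^V)^2<\delta^{20}$ forces the integrated squares of the coefficients of $Y^V$ to be less than $\delta$. Its constants depend only on the moment bounds.

By iteration, for some $N$, the inequality $\sum_i\int_0^1(Y^{V_i})^2\le\delta^N$ forces $\int_0^1(Y^V)^2\le C\delta$ for a finite spanning list of brackets, outside an event of the same kind. Brackets with $V_0$ are needed only for the last assertion, where $\partial_rV=0$. By compactness, one member of the list has $|Y_0^V|\ge c$. The moment bounds on its increments make $\int_0^1(Y^V)^2\le C\delta$ an event of probability $O(\delta^m)$ for every $m$. Hence the inverse Malliavin matrix has uniformly bounded moments \cite[Lemma 2.3.1]{nu}.

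The $\zeta$-derivatives of $Z$ solve linear equations, so they are locally bounded in every Malliavin--Sobolev norm. Integration by parts \cite[Proposition 2.1.4]{nu} gives $\partial_\zeta^l\E g(Z_1)=\E[g(Z_1)\Xi_l]$ for smooth test functions $g$, with $\Xi_l$ locally bounded in every $L^m$. We take $h_{l,\zeta}(Z_1):=\E[\Xi_l|Z_1]$. Further integrations by parts show that all $\zeta$-derivatives of the characteristic function are locally bounded in the Schwartz space. Fourier inversion gives the smoothness and the first bound.

Finally, $\int\dot f_\zeta\dot f_\zeta'/(f_\zeta+t)$ is continuous in $\zeta$ for $t>0$. By the Cauchy--Schwarz inequality, it differs from the Fisher information by at most $C(\sqrt t\int\sqrt{f_\zeta})^{1/2}\le Ct^{1/4}$.
\end{proof}

For $0<t\le1$ put $\rho_i:=(s_i(x)^2+tv_i(x)^2)^{1/2}$, and suppose that all $\rho_i$ are positive. If $X$ solves \eqref{sde} with parameter $\theta$ and $X_0=x$, then
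\[
Z^i_r:=\frac{X^i_{tr}-x^i-tr\,b_i(x)}{\sqrt t\,\rho_i}
\]
solves \eqref{Z} with the coefficients $\zeta_t(x,\theta)$ given by
\begin{equation}\label{zeta}
\begin{aligned}
a_i&=\frac{\sqrt t\,(\alpha_i-\alpha_i^*)'\bar x}{\rho_i},& a_{i0}&=\frac{t^{3/2}\sum_{j\ge1}\alpha_{ij}b_j}{\rho_i},& a_{ij}&=\frac{t\alpha_{ij}\rho_j}{\rho_i},\\
c_i&=\frac{\beta_i'\bar x}{\rho_i},& c_{i0}&=\frac{t\sum_{j\ge1}\beta_{ij}b_j}{\rho_i},& c_{ij}&=\frac{\sqrt t\,\beta_{ij}\rho_j}{\rho_i}.
\end{aligned}
\end{equation}
The change of variables does not depend on $\theta$, and $\zeta_t(x,\theta)$ is affine in $\theta$. We record three consequences for $\theta=\theta^*$.

\smallskip
(R1) \emph{For every $L$, the points $\zeta_t(x,\theta^*)$ with $t|\bar x|\le L\min_j\rho_j$ lie in a compact subset of $\mathcal Z$.} Indeed, $c_i^2+\sum_{j\ge1,\,j\ne i}c_{ij}^2c_j^2=1$. The inequality $\rho_j\le|s_j|+\sqrt t\,v_j$ gives $|c_{ij}|\le1+CL$ for $j\ne i$, and the other coefficients are plainly bounded.

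\smallskip
(R2) \emph{Limits as $t\to0$.} Off the hyperplanes, $\zeta_t(x,\theta^*)\to\zeta^0(x)$, whose only nonzero entries are $c_j=\sgn s_j$. For $i\in\cC$, uniformly on compact subsets of $O_i$,
\[
\zeta_t(x,\theta^*)-\zeta^i\big(x,\,s_i/(\sqrt t\,v_i)\big)\to0,
\]
where the only entries of $\zeta^i(x,y)$ that can be nonzero are
\[
c_i=\frac y{\sqrt{1+y^2}},\qquad c_j=\sgn s_j,\qquad c_{ij}=\frac{\beta_{ij}^*|s_j|}{v_i\sqrt{1+y^2}}\qquad(j\ge1,\ j\ne i).
\]
For these coefficients, $Z^j=(\sgn s_j)W^j$ for $j\ne i$, and
\begin{equation}\label{lim}
\sqrt{1+y^2}\,Z_1^i=\int_0^1(y+\widetilde W_r)\,\de W^i_r,\qquad\widetilde W:=\sum_{j\ne i}\frac{\beta^*_{ij}s_j}{v_i}W^j .
\end{equation}
Conditioning on $(W^j)_{j\ne i}$ shows that the density of $Z_1$ is everywhere positive. This remains true for $y=\pm\infty$.

\smallskip
(R3) \emph{Let $i\in\cC$ and let $K\subset O_i$ be compact. For $x\in K$, $t\le1$ and $\beta$ near $\beta_i^*$, the density of $\beta'\bar X_t$ given $X_0=x$ is at most $C/\sqrt t$.} Indeed, $\beta'\bar X_t$ equals a constant plus $\sqrt t\sum_{j\ge1}\beta_j\rho_jZ_1^j$, where $\sum_{j\ge1}\beta_j^2\rho_j^2\ge c$. By (R1) and Lemma \ref{l:mal}, the projections of $Z_1$ on unit vectors have uniformly bounded densities.

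\subsection{The accumulated information}
From now on $t=\Delta$, unless otherwise stated. Let $R_i:=|\bar x|/\rho_i$ and $R:=\max_iR_i$. Since $v_i\le C|\bar x|$, A2 gives
\begin{equation}\label{tail}
\mu(R>r)\le Cr^{-1}\min\{1,(\ep r)^{-\gamma}\},\qquad r\ge1 .
\end{equation}
The set $\mathcal G_n:=\{\Delta R\le1\}$ therefore satisfies $n\mu(\mathcal G_n^c)\le Cn\Delta^{1+\gamma/2}\to0$. All sums over $k$ will be restricted to $X_{t_k}\in\mathcal G_n$. This preserves martingale properties and w.h.p. changes nothing. By (R1), the points $\zeta_k:=\zeta_\Delta(X_{t_k},\theta^*)$ then lie in a fixed compact set $\mathcal K\subset\mathcal Z$.

Write $\zeta_\Delta(x,\theta)-\zeta_\Delta(x,\theta^*)=J(x)(\theta-\theta^*)$ and $J_k:=J(X_{t_k})$. For $u=(g_1,\dots,g_d,h_1,\dots,h_d)$, formula \eqref{zeta} gives
\begin{equation}\label{dec}
\sqrt n\,J(x)A_nu=w^0+\sum_{i\in\cC}w^i+O(\ep R|u|).
\end{equation}
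Here $w^0$ has the entries $(a_i,c_i)=(g_i'\bar x,h_i'\bar x)/\rho_i$ for $i\notin\cC$, and $(a_i,c_i)=(g_i'P_i\bar x,h_i'P_i\bar x)/\rho_i$ for $i\in\cC$. The vector $w^i$ has the two entries
\[
(a_i,c_i)=\sqrt\ep\,\big(g_i'({\bf I}-P_i)\bar x,\ h_i'({\bf I}-P_i)\bar x\big)/\rho_i .
\]
All other entries vanish. Let $F_0:=1+\sum_{i\notin\cC}|\bar x|/|s_i|$ and $F:=F_0+\sqrt\ep R$. Then $|w^0|\le CF_0|u|$ and $\sqrt n\|JA_n\|\le CF$. Fix $m\in(2,1+\gamma)$. By A2(i) and \eqref{tail},
\begin{equation}\label{mom}
\mu(F_0^m)<\infty,\qquad\mu(F^2)\le C,\qquad\mu(F^m)\le C\ep^{1-m/2},\qquad\ep\mu(R^2;\ep R>L)\le CL^{1-\gamma}
\end{equation}
for $L\ge1$. In particular $\E\max_k\|J_kA_n\|^m\le C(n\ep)^{1-m/2}$, where $n\ep\ge\sqrt n$. We can thus fix a small $\eta>0$ such that
\begin{equation}\label{lind}
\sum_k\|J_kA_n\|^2=O_p(1),\qquad\max_k\|J_kA_n\|=o_p(n^{-8\eta}),\qquad n^{4\eta}\le T .
\end{equation}

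\begin{lemma}\label{l:lln}
Let $\Lambda$ be a continuous symmetric matrix function on $\mathcal Z$, and write $\Lambda[w]:=w'\Lambda w$. Then $\langle\Lambda\rangle_n:=\sum_kA_nJ_k'\Lambda(\zeta_k)J_kA_n$ converges in probability to the finite matrix $\langle\Lambda\rangle$ given by
\[
u'\langle\Lambda\rangle u=\int\Lambda(\zeta^0(x))[w^0_\infty]\,\mu(\de x)+\sum_{i\in\cC}\int\!\!\int_\re\Lambda(\zeta^i(x,y))[w^i_\infty]\,\de y\,\frac{\nu_i(\de x)}{v_i(x)} .
\]
Here $w_\infty^0$ is $w^0$ with $|s_i|$ in place of $\rho_i$, and $w^i_\infty$ has the two entries $(a_i,c_i)=(g_i'\bar x,h_i'\bar x)/\sqrt{1+y^2}$.
\end{lemma}

\begin{proof}
Fix $i\in\cC$ and let $y_i:=s_i/(\ep v_i)$. We first show that, for $\phi\in C_c(O_i\times\re)$,
\begin{equation}\label{occ}
\frac1{n\ep}\sum_k\phi(X_{t_k},y_i(X_{t_k}))\stackrel{p}{\longrightarrow}\int\!\!\int_\re\phi(x,y)\,\de y\,v_i(x)\,\nu_i(\de x).
\end{equation}
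The expectations converge, by the continuity of $p$ and a change of the variable normal to $H_i$. Split the sum into blocks of $\lfloor1/\Delta\rfloor$ terms. A term is nonzero with probability $O(\ep)$. Given this, the term $l$ steps later in the block is nonzero with probability at most $C/\sqrt l$, by (R3). So $\ep$ times a block sum has second moment at most
\[
C\ep^2\Delta^{-1}\ep\Big(1+\sum_{l\le1/\Delta}l^{-1/2}\Big)\le C .
\]
The left side of \eqref{occ} is therefore an average of about $T$ uniformly integrable variables. Truncation and the covariance inequality for strongly mixing processes prove \eqref{occ}. The convergence of the expectations, together with $\ep\mu(R_i^2)\le C$, also gives $\int|\bar x|^2v_i^{-1}\de\nu_i<\infty$.

Next we localize $w^i$, using $|w^i|^2\le C\ep R_i^2$. By \eqref{tail}, the measure $\ep R_i^2\,\de\mu$ gives mass at most $C(L^{1-\gamma}+L^{-1}+\ep)$ to the set $\{\ep R_i\notin[1/L,L]\}$. On the complement it is dominated by $L^2\ep^{-1}1\{|s_i|\le L\ep|\bar x|\}\de\mu$, which is tight on $O_i$ by A2. On a compact subset of $O_i$, the inequality $|s_i|\le L\ep|\bar x|$ bounds $|y_i|$. Hence there are cutoffs $\chi_i\in C_c(O_i\times\re;[0,1])$ for which $\limsup_n\|(1-\chi_i(x,y_i))w^i\|_{L^2(\mu)}$ is as small as we wish.

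The remainder in \eqref{dec} tends to zero in $L^2(\mu)$, and $\Lambda$ is bounded on $\mathcal K$. Up to an arbitrarily small error in $L^1$, we may therefore replace \eqref{dec} with $w^0+\sum_i\chi_iw^i$. For large $n$, the functions $\chi_iw^i$ have disjoint supports of measure $O(\ep)$. They are bounded in $L^2(\mu)$ and $F_0\in L^2(\mu)$, so all cross terms vanish in $L^1$. The $w^0$ term converges by (R2), dominated convergence and mixing. The terms $\chi_iw^i$ converge by (R2) and \eqref{occ}, because $P_i\bar x=0$ on $H_i$. It remains to let $\chi_i\uparrow1$.
\end{proof}

Let $\mathbf Z_k$ be the rescaled increment on $[t_k,t_{k+1}]$. Its conditional density is $f_{\zeta_k}$. Up to terms free of $\theta$, both $\ell_n^L$ and $\ell_n^G$ have the form
\[
\ell_n(\theta)=\sum_k\psi_{\zeta_k+J_k(\theta-\theta^*)}(\mathbf Z_k),
\]
with $\psi^L_\zeta:=\log f_\zeta$ and $\psi_\zeta^G(z):=-\frac12\sum_i\{\log\tau_i(\zeta)+(z^i-m_i(\zeta))^2/\tau_i(\zeta)\}$. Here $\Psi(\zeta):=(m_i(\zeta),\tau_i(\zeta))_{i\le d}$ lists the means and variances of the $Z_1^i$, and is smooth. In both cases $\E\dot\psi_\zeta(Z_1)=0$. Put
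\[
\mathsf H(\zeta):=-\E\ddot\psi_\zeta(Z_1),\qquad\mathsf S(\zeta):=\E[\dot\psi_\zeta\dot\psi_\zeta'(Z_1)].
\]
By Lemma \ref{l:mal}, $\mathsf H^L=\mathsf S^L$ is the Fisher information. We claim that
\begin{equation}\label{values}
\langle\mathsf H^L\rangle=\Gamma(\kappa_1,\kappa_2),\qquad\langle\mathsf H^G\rangle=\Gamma(\pi\sqrt2,\pi\sqrt2),\qquad\langle\mathsf S^G\rangle=\Gamma(\pi\sqrt2,\tfrac74\pi\sqrt2).
\end{equation}
Varying the entries $(a_j,c_j)$ of $\zeta^0$ gives independent $N(a_j,c_j^2)$ variables. Each has information $\diag(1,2)$ at $c_j=\pm1$, and this produces the matrices $M_j$ and $2M_j$.

By \eqref{lim}, moving from $\zeta^i(x,y)$ in the direction $w^i_\infty$ amounts to moving the parameter $(a,y)$ of \eqref{gru} in the direction $(g_i'\bar x,h_i'\bar x)$. The components of $(W_1^j)_{j\ne i}$ orthogonal to $\widetilde W_1$ are independent of \eqref{gru}, and their law does not change. This proves the first identity. It also shows that $\iota_l(y)\le C/(1+y^2)$, since the points $\zeta^i(x,y)$ stay in a compact subset of $\mathcal Z$.

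For $\psi^G$, let $Y$ be the integral in \eqref{gru}. It is conditionally Gaussian with variance $\int_0^1(y+\widetilde W_r)^2\de r$, a variable with mean $\tau:=y^2+\frac12$ and variance $(4y^2+1)/3$. Hence $\mathrm{Var}(Y^2)=2\tau^2+4y^2+1$. The quasi-scores for $a$ and $y$ are $Y/\tau$ and $y(Y^2-\tau)/\tau^2$, and they are uncorrelated. The expected negative Hessian is $\diag(1/\tau,2y^2/\tau^2)$. Now \eqref{values} follows from
\[
\int_\re\frac{\de y}\tau=\int_\re\frac{2y^2}{\tau^2}\,\de y=\pi\sqrt2,\qquad\int_\re\frac{y^2(2\tau^2+4y^2+1)}{\tau^4}\,\de y=\frac74\pi\sqrt2 .
\]
The Cram\'er--Rao inequality gives $\iota_1\ge1/\tau$ and $\iota_2\ge4y^2/\mathrm{Var}(Y^2)$. With the integrals above and the Cauchy--Schwarz inequality, we obtain $\kappa_1\ge\pi\sqrt2$ and $\kappa_2\ge\frac47\pi\sqrt2$.

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{th:euler}]
Choose $x_0\in H_i\cap O_i$ with $p(x_0)>0$. By (R2), the transition density satisfies $p_t(x_0,x_0)>0$ for small $t$. By continuity, there are a closed ball $U\subset O_i$ centred at $x_0$ and a nondegenerate closed interval $I\subset(0,1)$ such that $p_t(x,z)\ge c$ for $t\in I$ and $x,z\in U$.

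(i) By \eqref{occ}, the number of $k$ with $X_{t_k}\in U$ and $|s_i(X_{t_k})|\le\ep$ tends to infinity in probability. For such $k$ we have $\ep\rho_i\le C\Delta$. Fix $r>0$. By (R2), the event
\[
|X^i_{t_{k+1}}-X^i_{t_k}-\Delta b_i(X_{t_k})|\le r\Delta
\]
has conditional probability at least $c(r)>0$. So w.h.p. it occurs for one such $k$.

Choose $\alpha_i$ within distance $r$ of $\alpha_i^*$ so that the $k$-th Euler residual of the $i$-th coordinate vanishes. The observations are almost surely distinct. Hence some $\beta$ within distance $2\ep$ of $\beta_i^*$ is orthogonal to $\bar X_{t_k}$ and to no other $\bar X_{t_l}$. As $\beta_i\to\beta$ with $\beta_i'\bar X_{t_k}\ne0$, one term of $\ell_n^E$ tends to $+\infty$, and the others stay bounded.

(ii) The pair $(\tilde\alpha^E_{n,i},\tilde\beta^E_{n,i})$ minimizes
\[
\mathcal U_n(\alpha,\beta):=\sum_k\log\frac{(\beta'\bar X_{t_k})^2}{|\bar X_{t_k}|^2}+\sum_k\frac{(X^i_{t_{k+1}}-X^i_{t_k}-\Delta\alpha'\bar X_{t_k})^2}{\Delta(\beta'\bar X_{t_k})^2}.
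\]
The numerators in the second sum have conditional expectation at most $C\Delta|\bar X_{t_k}|^2$. So $\mathcal U_n(\alpha,\beta^\circ)\le O_p(n)$. We show that w.h.p. $\mathcal U_n\ge n\sqrt T-Cn\log n$ at all grid points with $|\beta-\beta_i^*|\le r$, if $r$ is small.

Extend $X$ to a stationary process on $\re$. Given $X_{t_{k-1}}\in\mathcal G_n$, the argument for (R3) bounds the density of $\beta'\bar X_{t_k}/|\bar X_{t_{k-1}}|$ by $C\Delta^{-3/2}$. Also $|\bar X_{t_k}|\le n|\bar X_{t_{k-1}}|$ for all $k$ w.h.p., by Chebyshev's inequality. A union bound shows that w.h.p. $|\beta'\bar X_{t_k}|\ge n^{-C}|\bar X_{t_k}|$ for all $k$ and all these $\beta$. The first sum is then at least $-Cn\log n$.

For the second sum, let $\delta:=T^{1/4}/n$ and $E_\beta:=\{x\in U:|\beta'\bar x|\le\delta\}$. For small $r$, this set has volume at least $c\delta$. Start the process in $U$, and let $N$ count the $t_k\in I$ with $X_{t_k}\in E_\beta$. Then $\E N\ge c\delta/\Delta=cT^{-3/4}$, and (R3) gives
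\[
\E N^2\le\E N\Big(1+C\sum_{l\le1/\Delta}\frac\delta{\sqrt{l\Delta}}\Big)\le C\,\E N .
\]
Hence $P(N\ge1)\ge cT^{-3/4}$. On $U$ we have $\ep\rho_i\ge c\Delta$. By (R2), the increment of $X^i$ following the first such visit exceeds $(1+\sup_{\Theta\times U}|\alpha_i'\bar x|)\Delta$ with conditional probability at least $c$. In that case one term of the second sum is at least $\Delta/\delta^2=n\sqrt T$, whatever $\alpha$ is.

Cut the sample into blocks of $\lceil2/\Delta\rceil$ steps. By mixing, w.h.p. at least $cT$ blocks start in $U$. By the strong Markov property, the probability that the first $cT$ such blocks all fail to produce this term is at most $\exp(-cT^{1/4})$. By A3, a union bound over the grid completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lan}]
The bounds on $\kappa_l$ were obtained above. We treat $\ell_n^L$ and $\ell_n^G$ together. The vector $S_n:=A_n\dot\ell_n(\theta^*)=\sum_kA_nJ_k'\dot\psi_{\zeta_k}(\mathbf Z_k)$ is a martingale sum with predictable covariance $\langle\mathsf S\rangle_n$. The sum of the conditional fourth moments of its terms is at most $C\sum_k\|J_kA_n\|^4=o_p(1)$. Thus $S_n\to N(0,\langle\mathsf S\rangle)$ in distribution. By Taylor's formula, it suffices to prove
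\begin{equation}\label{hess}
\sup_{|u|\le n^{2\eta}}\|A_n\ddot\ell_n(\theta^*+A_nu)A_n+\langle\mathsf H\rangle\|\stackrel{p}{\longrightarrow}0 .
\end{equation}
At $u=0$ this follows from Lemma \ref{l:lln}, because the centred sum is a martingale with predictable variation at most $C\sum_k\|J_kA_n\|^4$.

Choose an integer $N$ with $6\eta(N-3)>4$. By Lemma \ref{l:mal}, and since $P(f_\zeta(Z_1)<t)\le\sqrt t\int\sqrt{f_\zeta}$, w.h.p. we have
\begin{equation}\label{good}
|\mathbf Z_k|\le n^\eta,\qquad f_{\zeta_k}(\mathbf Z_k)\ge n^{-3},\qquad|h_{l,\zeta_k}(\mathbf Z_k)|\le n^\eta\qquad\text{for all $k$ and $|l|<N$}.
\end{equation}
On this event, for $|w|\le n^{-6\eta}$ and $|l|\le3$, Taylor's formula yields
\[
\frac{\partial_\zeta^lf_{\zeta_k+w}(\mathbf Z_k)}{f_{\zeta_k}(\mathbf Z_k)}=h_{l,\zeta_k}(\mathbf Z_k)+O(n^{-5\eta})+O(n^3|w|^{N-3})=h_{l,\zeta_k}(\mathbf Z_k)+o(1).
\]
As $h_{0,\zeta}=1$, the third derivatives of $\psi^L_{\zeta_k+w}(\mathbf Z_k)$ are $O(n^{3\eta})$. Those of $\psi^G$ are $O(1+|\mathbf Z_k|^2)$, which is smaller. By \eqref{lind}, w.h.p. $|J_kA_nu|\le n^{-6\eta}$ for all $k$ and $|u|\le n^{2\eta}$. On this ball the matrix in \eqref{hess} therefore varies by at most $Cn^{-3\eta}\sum_k\|J_kA_n\|^2=o_p(1)$.
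\end{proof}

\begin{proof}[Proof of Theorem \ref{th:an}]
Put $\tilde u:=A_n^{-1}(\tilde\theta_n-\theta^*)$. In the variable $u$ the grid has mesh at most $C\|A_n^{-1}\|/n\le Cn^{-1/4}$. By \eqref{hess}, w.h.p. $\ell_n(\tilde\theta_n)-\ell_n(\theta^*)\ge-1$. The main task is to show that $|\tilde u|\le n^{2\eta}$ w.h.p.

\emph{Step 1: an exponential inequality.} For fixed $L$, let
\[
\mathfrak d(\zeta,\bar\zeta):=|\Psi(\bar\zeta)-\Psi(\zeta)|^2\,1\{|\bar\zeta|\le L\}.
\]
We claim that, for $\zeta\in\mathcal K$, $\bar\zeta\in\mathcal Z$ and $0<\lambda\le cn^{-2\eta}$,
\begin{equation}\label{exp}
\E_\zeta\big[e^{\lambda(\psi_{\bar\zeta}-\psi_\zeta)(Z_1)};\,|Z_1|\le n^\eta\big]\le e^{-c\lambda\mathfrak d(\zeta,\bar\zeta)} .
\end{equation}
For $\psi^L$, Jensen's inequality bounds the left side by $e^{-\lambda\mathfrak h^2}$, where $\mathfrak h^2:=\int(\sqrt{f_{\bar\zeta}}-\sqrt{f_\zeta})^2$. We have $|\E_{\bar\zeta}g-\E_\zeta g|^2\le2\mathfrak h^2(\E_{\bar\zeta}g^2+\E_\zeta g^2)$. Taking $g=z^i$ and $g=(z^i)^2$ gives $\mathfrak d\le C\mathfrak h^2$.

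For $\psi^G$, H\"older's inequality reduces the claim to one coordinate. Let $\xi$ be $Z_1^i$ standardized under $\zeta$. It has a bounded density and bounded moments. Twice the $i$-th term of $\psi_\zeta-\psi_{\bar\zeta}$ equals $g:=g_0-\xi^2$, where
\[
g_0:=r(\xi-a)^2-\log r,\qquad r:=\frac{\tau_i(\zeta)}{\tau_i(\bar\zeta)},\qquad a:=\frac{m_i(\bar\zeta)-m_i(\zeta)}{\sqrt{\tau_i(\zeta)}} .
\]
Let $\mathfrak k:=\E g=r-1-\log r+ra^2$. We have $\E e^{-g_0/4}\le\min(r^{1/4},Cr^{-1/4})$. This expectation also tends to zero as $|a|\to\infty$, uniformly for $r$ in compact subsets of $(0,\infty)$. So there is $k_0$ such that $\E e^{-g_0/4}\le e^{-1}$ whenever $\mathfrak k>k_0$. In that case the Cauchy--Schwarz and Jensen inequalities give
\[
\E[e^{-\lambda g};|Z_1|\le n^\eta]\le(1+4\lambda)^{1/2}(\E e^{-g_0/4})^{4\lambda}\le e^{-2\lambda}.
\]
If $\mathfrak k\le k_0$, then $(r,a)$ lies in a compact set, $\mathfrak k\asymp(r-1)^2+a^2$ and $\E g^2\le C\mathfrak k$. Moreover $|\lambda g|\le1$ on $\{|Z_1|\le n^\eta\}$. The same expectation is then at most $\E(1-\lambda g+\lambda^2g^2)\le e^{-\lambda\mathfrak k/2}$. Since $\mathfrak d$ is bounded, \eqref{exp} follows.

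For each grid point, \eqref{exp} provides a nonnegative supermartingale. We apply Markov's inequality and a union bound over the grid, a standard device for discrete sieves (see, e.g., \cite{bc}). With $\lambda=cn^{-2\eta}$ and \eqref{good}, we find that w.h.p., for all $\theta\in\Theta_n$,
\[
\ell_n(\theta)-\ell_n(\theta^*)+c\sum_k\mathfrak d\big(\zeta_k,\zeta_k+J_k(\theta-\theta^*)\big)\le Cn^{2\eta}\log n .
\]
In particular, w.h.p.,
\begin{equation}\label{loc}
\sum_k\mathfrak d(\zeta_k,\zeta_k+J_kA_n\tilde u)\le n^{3\eta}.
\end{equation}

\emph{Step 2: observations away from the hyperplanes.} Fix a closed ball of positive $\mu$-measure that meets no $H_j$. For $x$ in this ball and $\theta\in\Theta$, the coefficients $\zeta_\Delta(x,\theta)$ are bounded. We take $L$ larger than this bound and than $1+\sup_{\mathcal K}|\zeta|$. For these coefficients, uniformly,
\[
m_i=\ep\big((\alpha_i-\alpha_i^*)'\bar x+O(\Delta)\big)/\rho_i,\qquad\tau_i=\big((\beta_i'\bar x)^2+O(\Delta)\big)/\rho_i^2 .
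\]
On the ball, the empirical Gram matrix of the monomials of degree at most two has a positive definite limit. The coefficient vector of $(\beta_i'\bar x)^2-s_i^2$ has norm at least $c|\beta_i-\beta_i^*||\beta_i+\beta_i^*|\ge c|\beta_i-\beta_i^*|$. So \eqref{loc} and \eqref{lind} give, w.h.p.,
\[
|\tilde\alpha_n-\alpha^*|+\ep^{-1}|\tilde\beta_n-\beta^*|\le r_n:=C(\ep+n^{-\eta/2}).
\]

\emph{Step 3: observations in the layers.} If $\ep R(X_{t_k})\le r_n^{-1/2}$, then $w_k:=J_kA_n\tilde u$ satisfies $|w_k|\le Cr_n\ep R\le C\sqrt{r_n}$, by \eqref{zeta} and Step 2. Hence
\[
\mathfrak d(\zeta_k,\zeta_k+w_k)\ge\tfrac12|\dot\Psi(\zeta_k)w_k|^2-Cr_n|w_k|^2\ge c\,\mathsf H^G(\zeta_k)[w_k]-Cr_n|w_k|^2,
\]
because $\mathsf H^G=\sum_i\{\dot m_i\dot m_i'/\tau_i+\dot\tau_i\dot\tau_i'/(2\tau_i^2)\}$. By \eqref{mom}, the other indices contribute $o_p(1)$ to $\sum_k\|J_kA_n\|^2$. Therefore \eqref{loc} implies
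\[
c\,\tilde u'\langle\mathsf H^G\rangle_n\tilde u-o_p(1)|\tilde u|^2\le n^{3\eta}.
\]
Since $\langle\mathsf H^G\rangle$ is positive definite, $|\tilde u|\le n^{2\eta}$ w.h.p.

\emph{Step 4: conclusion.} By \eqref{hess}, uniformly for $|u|\le n^{2\eta}$,
\[
\ell_n(\theta^*+A_nu)-\ell_n(\theta^*)=u'S_n-\tfrac12u'\langle\mathsf H\rangle u+o_p(1)|u|^2 .
\]
This first gives $\tilde u=O_p(1)$. Comparison with the grid point nearest to $\langle\mathsf H\rangle^{-1}S_n$ then gives $\tilde u=\langle\mathsf H\rangle^{-1}S_n+o_p(1)$. Finally, $\langle\mathsf H^G\rangle\langle\mathsf S^G\rangle^{-1}\langle\mathsf H^G\rangle=\Gamma^G$, by \eqref{values} and $M_iN_i=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:or}]
By \eqref{hess}, $A_n\hat G_nA_n\to\langle\mathsf H\rangle$ in probability. Put $\|u\|_n:=|A_n^{-1}u|$. Let $Q$ be the quadratic part of the objective function, and $\check\theta$ its minimizer on $\mathcal M$. Since $\theta^*\in\mathcal M$, both $\|\check\theta-\tilde\theta_n\|_n$ and $\|\check\theta-\theta^*\|_n$ are $O_p(1)$. In particular, $\check\theta\in\Theta$ w.h.p.

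Write $u:=\hat\theta_n-\check\theta=u_\star+u_\bullet$, where both parts are completed with zeros. We have $u_\star'\hat G_n(\check\theta-\tilde\theta_n)=0$. Hence
\[
Q(\hat\theta_n)-Q(\check\theta)\ge c\|u\|_n^2-O_p(1)\min(\|u\|_n,\|u_\bullet\|_n).
\]
For the nonzero coefficients we use $|a+h|^q-|a|^q\ge-|a|^{q-1}|h|$. The drift coordinates of $u$ are at most $T^{-1/2}\|u\|_n$ in modulus, and the diffusion coordinates at most $n^{-1/2}\|u\|_n$. By B1, this part of the penalty decreases by at most $o_p(1)\|u\|_n$.

For the zero coefficients, the initial estimates are $O_p(T^{-1/2})$ in the drift and $O_p(n^{-1/2})$ in the diffusion. The corresponding blocks of $A_n^{-1}$ have norms at most $(n\ep)^{1/2}$ and $(n/\ep)^{1/2}$. By B2 and $x^q\ge\min(1,x)$, this part of the penalty is at least $L_n\min(1,\|u_\bullet\|_n)$, where $L_n\to\infty$ in probability.

The minimality of $\hat\theta_n$ now gives
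\[
c\|u\|_n^2+L_n\min(1,\|u_\bullet\|_n)\le O_p(1)\min(\|u\|_n,\|u_\bullet\|_n)+o_p(1)\|u\|_n .
\]
We deduce successively that $\|u\|_n=O_p(1)$, that $\|u_\bullet\|_n=o_p(1)$, and that $\|u\|_n=o_p(1)$. Replacing $\hat\theta_n$ with $\hat\theta_n-u_\bullet$ increases $Q$ by at most $O_p(1)\|u_\bullet\|_n$, and w.h.p. lowers the penalty by at least $L_n\|u_\bullet\|_n$. So $u_\bullet=0$ w.h.p. Together with consistency, this proves (i).

It remains to study $A_n^{-1}(\check\theta-\theta^*)$. This is the projection of $A_n^{-1}(\tilde\theta_n-\theta^*)$ on $A_n^{-1}\mathcal M$ for the inner product $A_n\hat G_nA_n$. Let $E\subset\re^{d+1}$ be the factor of $\mathcal M$ corresponding to $\alpha_i$ or to $\beta_i$. If $i\notin\cC$ or $\beta_i^*\in E$, then $D_{n,i}^{-1}E=E$. Otherwise ${\bf I}-P_i$ is injective on $E$, and
\[
D_{n,i}^{-1}E=(\Delta^{1/4}P_i+{\bf I}-P_i)E\longrightarrow({\bf I}-P_i)E .
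\]
This defines $\mathcal M_\infty$, and the limit law is the $\langle\mathsf H\rangle$-orthogonal projection of $N(0,\Gamma^{-1})$ on it.

The matrices $\langle\mathsf H\rangle$ and $\Gamma$ can differ only through the constant $k_2$ in the blocks of $\beta_i$, $i\in\cC$. There $E=\re\beta_i^*\oplus(E\cap(\beta_i^*)^\perp)$, so the projection does not depend on $k_2$. This proves (ii).

In (iii), $\beta_i^*$ does not belong to the factor $E$ of $\alpha_i$. By (ii), $(n\ep)^{1/2}({\bf I}-P_i)(\hat\alpha_{n,i}-\alpha_i^*)$ converges to the Gaussian law on $({\bf I}-P_i)E$ with precision form $kN_i$. We invert ${\bf I}-P_i$ on $E$ and use $N_iP_i=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ex}]
Let $V_i:=s_ie_i$. For any vector field $V$,
\begin{equation}\label{br}
[V,V_i](x)=(\nabla s_i'\,V(x))\,e_i\qquad\text{whenever }s_i(x)=0 .
\end{equation}
In both cases we will find a connected open set $D$ on which the Lie algebra of $V_1,\dots,V_d$ has full rank. Moreover, $D$ will carry $\mu$ and all transition laws started in $D$, and these laws will have densities.

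This suffices for A1 and for the positivity of $p$. Indeed, by Bony's maximum principle \cite{bony}, a zero of a nonnegative solution of the stationary or time-dependent Fokker--Planck equation propagates along the fields $V_i$, and hence to all of $D$. So $p$ and the transition densities are positive on $D$. The transition laws are thus mutually equivalent. By Doob's theorem \cite{ks} they converge to $\mu$ in total variation, which implies strong mixing.

(a) Given $X_0=x$, the process $X/|\bar x|$ solves \eqref{sde} with the intercepts multiplied by $1/|\bar x|$, and starts from $x/|\bar x|$. These equations are indexed by $\bar x/|\bar x|$, and we extend the family to the closed hemisphere.

H\"ormander's condition holds throughout this compact family. Suppose first that some volatility is nonzero at the starting point; this is so on the equator, since $B$ is invertible. Then \eqref{br} and irreducibility produce every $e_i$ from the diffusion fields. The only other point is $x=x^\dagger$. There the bracket of the Stratonovich drift with $V_j$ is a nonzero multiple of $(Bb(x^\dagger))_je_j$. This is nonzero for some $j$, and we conclude in the same way. We take $D:=\re^d\setminus\{x^\dagger\}$.

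By Lemma \ref{l:mal}, the density of $X_1/|\bar x|$ is at most $C(1+|z|)^{-d-2}$, uniformly in $x$. Consider the event $\{|s_i(X_1)|\le\delta|\bar X_1|,\ v_i(X_1)\le t|\bar X_1|\}$. Within $\{|z|\le2^k\}$, it confines $z=X_1/|\bar x|$ to one slab of width $C\delta2^k$ and $\gamma$ slabs of width $Ct2^k$. Their normals are fixed and linearly independent, so the volume is at most $C\delta t^\gamma2^{kd}$. Summing over dyadic shells and integrating in $x$ gives the bound in A2(ii).

For tightness, the starting points outside a ball $K$ contribute mass at most $C\mu(K^c)$ to the measures in A2(ii). Those inside $K$ contribute to $\mu$ a density at most $C_K(1+|z|)^{-d-2}$. For this part, tightness on $O_i$ follows from the decay of the density and the transversality of $H_i$ to the other hyperplanes.

(b) The process $S:=s_3(X)=s_2(X)$ satisfies $\de S=0.6\,\de t+0.4S\,\de W^3$, so $D:=\{s_3>0\}$ is invariant. On $D$ we have $v_1=0.4\sqrt2\,s_3>0$. The rank condition follows from \eqref{br}, and transition densities exist by Lemma \ref{l:mal}. In the coordinates $(U_0,U_1,U_2):=(1,X^1,X^2)/S$, It\^o's formula gives
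\begin{align*}
\de U_0&=U_0(0.16-0.6U_0)\de t-0.4U_0\de W^3,\\
\de U_1&=[1.875-4.3125U_0+0.75U_2-(1.34+0.6U_0)U_1]\de t+(1+0.4U_2)\de W^1-0.4U_1\de W^3,\\
\de U_2&=[1.875-4.3125U_0-(1.34+0.6U_0)U_2]\de t+\de W^2-0.4U_2\de W^3 .
\end{align*}
Let $\mathcal L$ be the generator of this system and $\sigma$ its diffusion coefficient. Since $14\cdot1.34-91\cdot0.16>1$, Young's inequality yields
\begin{gather*}
\mathcal LU_1^{14}\le-U_1^{14}+C(1+U_0^{14}+U_2^{14}),\qquad\mathcal LU_2^{14}\le-U_2^{14}+C(1+U_0^{14}),\\
\mathcal LU_0^{14}\le-U_0^{14}+C,\qquad\mathcal LU_0^{-1/2}=-0.02U_0^{-1/2}+0.3U_0^{1/2}.
\end{gather*}
A suitable positive combination $\Phi$ of these four functions has compact sublevel sets in $D$ and satisfies $\mathcal L\Phi\le-c\Phi+C$. So there is an invariant probability $\mu$ on $D$, and $\mu(\varrho^{14})<\infty$ for
\[
\varrho:=(1+U_0^2+U_1^2+U_2^2)^{1/2}\asymp|\bar x|/s_3 .
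\]
This proves A2(i) for $i=2,3$.

Let $Y:=s_1/s_3=1+0.4U_2$. Its quadratic variation grows at rate at least $0.16$. Take a convex $C^2$ function $\phi$ with $\phi(0)=0$, $|\phi'|\le2\delta$ and $1_{[-\delta,\delta]}\le\phi''\le1$. The drift of $(U_0,U_1,U_2)$ is $O(\varrho^2)$, and $\sigma=O(\varrho)$. For smooth $g\ge0$, the stationarity identity $\mu(\mathcal L(g\phi(Y)))=0$ therefore gives
\[
\mu(g;|Y|\le\delta)\le C\delta\,\mu\big(\varrho|\mathcal Lg|+\varrho^2g+\varrho|\sigma'\nabla g|\big).
\]
We use this with $g=\varrho^6$ and with $g=\chi(U_0/r)$, where $r\le1$ and $\chi$ is a smooth cutoff equal to $1$ on $[0,1]$ and to $0$ beyond $2$. In both cases the identity is justified, since $\mu(\varrho^{14})<\infty$ makes the drift term integrable and the martingale term square integrable. We obtain, for all $\delta>0$,
\[
\mu(\varrho^6;|Y|\le\delta)\le C\delta,\qquad\mu(U_0\le r,|Y|\le\delta)\le C\delta\,\mu(\varrho^2;U_0\le2r).
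\]
Summing the first bound over dyadic values of $\varrho$ gives $\mu(|Y|\le\delta\varrho,\ \varrho\ge L)\le C\delta L^{-5}$. This is the inequality in A2(ii) with $\gamma=5$. Together with the second bound it gives tightness, because $\{\varrho\le L,\ U_0\ge r\}$ is a compact subset of $O_1$.
\end{proof}

\end{document}
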